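\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Hel}{D_{\mathrm{H}}^2}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\let\tilde\widetilde

\title{A Short Proof of the Regret Bound for\\ Multi-Turn Iterative Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference learning for a language agent that receives external messages can be modeled as a KL-regularized Markov decision process with trajectory-level comparisons. \citet{xiong2024building} proved a regret bound for their online iterative M-GSHF algorithm in this model, allowing unknown stochastic transitions. Their proof treats the $H$ steps of an episode one at a time. We give a shorter, self-contained proof that treats each trajectory as a whole. It consists of one telescoping identity, a change of measure, and one supermartingale. The algorithm and the complexity measures are unchanged, and the bound becomes sharper: for utilities in $[0,B]$, the coefficients $\kappa^{-1}B$ and $B^2H$ of the two error terms are replaced by $\kappa^{-1}$ and $BH$, with explicit constants.
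\end{abstract}

\section{Introduction}\label{sec:intro}

A large language model that uses tools alternates between writing text and reading messages that it does not control. When such an agent is trained by reinforcement learning from human feedback (RLHF), the learner sees only which of two complete trajectories is preferred, and it is penalized for moving away from an initial policy. \citet{xiong2024building} formulated this task as a KL-regularized Markov decision process (MDP) and proposed the online iterative M-GSHF algorithm. Their main theorem bounds its regret by one term for learning the utility and one for learning the transitions.

The feedback, the likelihoods and the complexity measures in that theorem all concern whole trajectories, but its proof works with individual steps. It derives a value decomposition by induction over the horizon. It then splits each trajectory-level transition error into $H$ one-step errors, and turns each of these back into a trajectory-level error by splicing an estimated kernel into the true one. It also imports two maximum likelihood bounds and adds a Hoeffding bound. This raises the question of whether the analysis can stay at the level of trajectories throughout.

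We show that it can, by means of three observations. First, the log-ratio of the main policy to the initial policy telescopes along a trajectory, and this identity gives the regret decomposition at once. Second, the remainder in the identity is a single bounded function of the trajectory whose mean under the estimated transitions is zero. Its true mean is therefore controlled by one total variation distance, and neither one-step errors nor spliced kernels are needed. Third, the inequality that defines the Eluder coefficient holds for every sequence of points, so it can be averaged over fresh samples. This removes the Hoeffding step and leaves one likelihood supermartingale as the only concentration argument.

The complete proof is in Appendix~\ref{app:proofs}. It uses no lemma of the original paper. Its only outside ingredients are the inequalities of Cauchy--Schwarz, Jensen and Ville.

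\subsection{Problem Formulation}\label{sec:formulation}

We use the model of \citet{xiong2024building}, and refer to the numbering in the arXiv version of that paper. An episode begins with a prompt $s_1=x\sim d_0$. At step $h\in[H]$ the agent takes an action $a_h\sim\pi_h(\cdot|s_h)$. If $h<H$, it then receives an observation $o_h\sim\PP^*_h(\cdot|s_h,a_h)$, and the next state is the history $s_{h+1}=(s_h,a_h,o_h)$. The trajectory is $\tau=(s_H,a_H)$. Prompts, actions and observations are token strings, so we write distributions as probability mass functions. With densities, the sums below become integrals.

For a policy $\pi$ and a kernel $\PP$, let $\PP^\pi$ be the law of $\tau$, prompt included, and let $\E_{\pi,\PP}$ be the expectation under it. We abbreviate $\E_\pi:=\E_{\pi,\PP^*}$.

\begin{definition}[Bradley--Terry feedback]\label{def:bt}
A comparison of two trajectories $\tau^1,\tau^2$ with a common prompt returns $z\in\{0,1\}$, where $z=1$ has probability $\sigma(u^*(\tau^1)-u^*(\tau^2))$. Here $u^*$ is an unknown utility and $\sigma(y)=1/(1+e^{-y})$.
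\end{definition}

The learner is given a finite class $\cU$ of utilities with values in $[0,B]$, a finite class $\cP$ of kernels, an initial policy $\pi_0$ and a coefficient $\eta>0$. Its objective is
\[
J(\pi):=\E_\pi[u^*]-\eta K(\pi,\pi_0),\qquad\text{where}\quad
K(\pi,\pi'):=\sum_{h=1}^H\E_\pi\big[\KL(\pi_h(\cdot|s_h),\pi'_h(\cdot|s_h))\big].
\]
In round $t\in[T]$ it chooses a main policy $\pi^1_t$ and an exploration policy $\pi^2_t$. With $\pi^*$ a maximizer of $J$, the regret is
\[
\Reg(T):=\sum_{t=1}^T\big(J(\pi^*)-J(\pi^1_t)\big).
\]

\noindent\textbf{Notations.} We put $\kappa:=1/(2+e^{B}+e^{-B})$, which is the minimum of $\sigma'$ on $[-B,B]$. For $\delta\in(0,1]$ and $\Theta\in\{\cU,\cP\}$, we put $\ell_\Theta:=\log(|\Theta|T/\delta)$. Table~\ref{tab:notation} collects the symbols used in the proofs.

\subsection{Related Work}

\paragraph{Theory of RLHF.}
The theorem that we reprove is Theorem~1 of \citet{xiong2024building}, and the proof in their Appendix~C is the only earlier one that we know. It extends the single-turn analysis of \citet{xiong2024iterative}. Nearby results concern other algorithms and settings. \citet{xie2024exploratory} assume deterministic transitions, \citet{zhao2025logarithmic} obtain logarithmic regret from numerical rewards, and \citet{pavlovic2026learning} study kernel MDPs without KL regularization. Closest to our approach are the optimistic maximum likelihood analysis of \citet{liu2023optimistic} and its unregularized preference-based version by \citet{wang2023rlhf}. We take from them the practice of measuring model error by the total variation between trajectory laws.

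\paragraph{Telescoping in Regularized MDPs.}
The soft Bellman recursion is classical \citep{ziebart2010modeling}, and summing it along a path is the idea behind path consistency \citep{nachum2017bridging}. For deterministic transitions the summed identity appears in \citet{rafailov2024r,zhong2024dpo,xie2024exploratory}, the last of which derives a regret decomposition from it. \citet{liu2026sharp} uses related pathwise identities for tabular MDPs with a generative model. The version with a stochastic remainder is in Section~2.2 of \citet{xiong2024building}, where it motivates a training loss but is not used in the regret proof. The identity is thus not new. Our contribution is to apply it to the estimated model and to keep its remainder in one piece.

\paragraph{Likelihood Bounds and Eluder Conditions.}
Controlling Hellinger distance through the square root of a likelihood ratio is a standard method \citep{zhang2006entropy,agarwal2020flambe}, and Lemma~\ref{lem:mle} is an instance of it. The two complexity measures come from \citet{zhang2023mathematical} and \citet{liu2023optimistic}. Passing from a condition on sequences to a condition on distributions by independent sampling is also a known device; see, for example, \citet[Appendix~E.3]{chen2022unified}.

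\section{The Algorithm and Its Guarantee}\label{sec:alg}

We first recall the theoretical version of M-GSHF, as specified in Section~2.4 of \citet{xiong2024building}. It makes one comparison per round, keeps $\pi_0$ as the reference policy, and computes the policies of round $t$ from the data $(\tau^1_i,\tau^2_i,z_i)_{i<t}$. As there, the maximizers below are assumed to exist. Ties are broken by any fixed rule.

\subsection{Planning with the Estimated Model}

Let $\hat u_t\in\cU$ and $\hat\PP_t\in\cP$ maximize the log-likelihoods
\[
L_t(u):=\sum_{i<t}\log\sigma\big((2z_i-1)(u(\tau^1_i)-u(\tau^2_i))\big),\qquad
L_t(\PP):=\sum_{i<t}\sum_{j=1}^2\log\PP^{\pi^j_i}(\tau^j_i).
\]
The main policy is the Gibbs policy of the estimated model. Starting from $\hat Q_{t,H}:=\hat u_t$, it is defined backwards in $h$ by
\begin{equation}\label{eq:plan}
\begin{aligned}
\hat Q_{t,h}(s_h,a_h)&:=\E_{o_h\sim\hat\PP_{t,h}(\cdot|s_h,a_h)}\big[\hat V_{t,h+1}(s_{h+1})\big]\qquad(h<H),\\
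\hat V_{t,h}(s_h)&:=\eta\log\E_{a_h\sim\pi_{0,h}(\cdot|s_h)}\exp\big(\hat Q_{t,h}(s_h,a_h)/\eta\big),\\
\pi^1_{t,h}(a_h|s_h)&:=\pi_{0,h}(a_h|s_h)\exp\big((\hat Q_{t,h}(s_h,a_h)-\hat V_{t,h}(s_h))/\eta\big).
\end{aligned}
\end{equation}

\subsection{Learning with Online Exploration}

For an absolute constant $c_1$, the confidence sets are
\[
\tilde\cU_t:=\{u\in\cU:L_t(u)\ge L_t(\hat u_t)-c_1\ell_\cU\},\qquad
\tilde\cP_t:=\{\PP\in\cP:L_t(\PP)\ge L_t(\hat\PP_t)-c_1\ell_\cP\}.
\]
Define
\begin{align}
M_t(\tau)&:=\sum_{h=1}^{H-1}\big(\hat V_{t,h+1}(s_{h+1})-\hat Q_{t,h}(s_h,a_h)\big),\label{eq:M}\\
G_t(\pi,u,\PP)&:=\E_{\pi,\PP}[u-\hat u_t+M_t]-\E_{\pi^1_t,\PP}[u-\hat u_t].\label{eq:G}
\end{align}
The triple $(\pi^2_t,\tilde u_t,\tilde\PP_t)$ maximizes $G_t$ over all policies $\pi$, all $u\in\tilde\cU_t$ and all $\PP\in\tilde\cP_t$. This is the original exploration rule: its transition uncertainty equals $\E_{\pi,\PP}[M_t]$, because its summand for $h=H$ is zero. The learner then draws a prompt, runs $\pi^1_t$ and $\pi^2_t$ independently from that prompt, and observes $\tau^1_t$, $\tau^2_t$ and their comparison $z_t$.

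\subsection{Theoretical Result}

Let $\mu_t$ be the law of $(\tau^1_t,\tau^2_t)$ given the earlier rounds. We measure the errors of a utility and of a kernel by
\[
\Delta_u(\tau^1,\tau^2):=(u-u^*)(\tau^2)-(u-u^*)(\tau^1),\qquad
\varepsilon(\PP,\pi):=\TV\big(\PP^\pi,(\PP^*)^\pi\big).
\]
These are exactly the quantities in the definitions of the Eluder coefficient $d_\cU$ and of the generalized Eluder-type condition $(d_\cP,\xi)$; see Definitions~\ref{def:ec} and~\ref{def:gec}. The following deterministic bound reduces the regret of one round to them.

\begin{proposition}[Trajectory-level regret decomposition]\label{prop:round}
If $u^*\in\tilde\cU_t$ and $\PP^*\in\tilde\cP_t$, then
\[
J(\pi^*)-J(\pi^1_t)+\eta K(\pi^*,\pi^1_t)\le
\E_{\mu_t}\big[|\Delta_{\hat u_t}|+|\Delta_{\tilde u_t}|\big]
+2BH\sum_{j=1}^2\big(\varepsilon(\hat\PP_t,\pi^j_t)+\varepsilon(\tilde\PP_t,\pi^j_t)\big).
\]
\end{proposition}

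Summing over the rounds leads to the regret bound.

\begin{theorem}\label{thm:main}
Suppose that $u^*\in\cU$ and $\PP^*\in\cP$. Let $B>0$, $T\ge2$, $c_1\ge2$ and $c_2:=c_1+2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{aligned}
\Reg(T)\le{}&4\kappa^{-1}\sqrt{c_2\,d_\cU T\log(|\cU|T/\delta)}
+8BH\,\xi\big(d_\cP,T,c_2\log(|\cP|HT/\delta)\big)\\
&-\eta\sum_{t=1}^TK(\pi^*,\pi^1_t).
\end{aligned}
\end{equation}
\end{theorem}

\paragraph{Comparison with the original statement.}
In our notation, the bound stated by \citet{xiong2024building} is
\begin{equation}\label{eq:orig}
\Reg(T)\lesssim\kappa^{-1}B\sqrt{d_\cU T\log(|\cU|T/\delta)}
+B^2H\,\xi\big(d_\cP,T,c_2\log(|\cP|HT/\delta)\big)-\eta K(\pi^*,\pi^1_t),
\end{equation}
with absolute constants on the two positive terms. Theorem~\ref{thm:main} implies \eqref{eq:orig} for $B\ge1$, and saves a factor $B$ in both terms. The index $t$ is free in \eqref{eq:orig}. Since $K\ge0$, our bound covers every choice of $t$, as well as the sum over $t$. The condition $T\ge2$ only ensures that the sums defining $d_\cU$ are not empty.

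The estimates displayed in the original proof give the transition term a coefficient of order $(4B+2BH)\cdot2H$, that is, $BH^2$ rather than the stated $B^2H$. The second factor $H$ comes from applying the Eluder-type condition once per step. Our argument avoids this and attains the stated linear dependence on $H$.

\paragraph{Small utilities.}
Theorem~\ref{thm:main} holds for all $B>0$. A normalization such as $B\ge1$ is necessarily implicit in \eqref{eq:orig}, which fails as $B\to0$. To see this, take $H=2$, one prompt, binary actions and observations, uniform $\pi_0$, and $\eta=B$. Let $\cU=\{u^*\}$ with $u^*=Bo_1$, and let $\cP$ consist of the two kernels $o_1=a_1$ and $o_1=1-a_1$. Then $d_\cU=0$ and $\xi=T$ is admissible, so the right side of \eqref{eq:orig} is at most a constant times $B^2T$. But $\pi^1_1$ is chosen without data, so $J(\pi^1_1)\le B/2$ for one of the two choices of $\PP^*$, whereas $J(\pi^*)=B\log\frac{1+e}{2}>0.6B$. Hence $\Reg(T)>0.1B$.

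\section{Conclusion, Limitation, and Future Research Direction}

The regret bound for M-GSHF follows from a direct argument about trajectory laws. The steps of an episode enter only through the function $M_t$, which is the remainder of a telescoping sum, is bounded by $BH$, and has mean zero in the estimated model.

Like the original theorem, ours assumes finite realizable classes and exact maximization of the exploration objective, and $\kappa^{-1}$ grows exponentially in $B$. It does not cover the heuristic exploration used in practice. The remaining factor $H$ in front of $\xi$ comes only from the uniform bound on $M_t$. We leave open whether this factor is necessary for the algorithm.

\appendix

\section{Notation Table}

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\E_{\pi,\PP}$, $\E_\pi$ & Expectation over a trajectory of $\pi$ under $\PP$, and under $\PP^*$.\\
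$K(\pi,\pi')$ & Expected sum of KL divergences along a trajectory of $\pi$.\\
$\hat u_t,\hat\PP_t$ & Maximum likelihood estimates.\\
$\tilde u_t,\tilde\PP_t$ & Utility and kernel selected together with $\pi^2_t$.\\
$M_t$, $G_t$ & Remainder \eqref{eq:M} and exploration objective \eqref{eq:G}.\\
$\mu_t$ & Conditional law of the pair compared in round $t$.\\
$\Delta_u$, $\varepsilon(\PP,\pi)$ & Error of a utility on a pair, and of a kernel under a policy.\\
$\kappa$, $\ell_\Theta$ & $1/(2+e^B+e^{-B})$ and $\log(|\Theta|T/\delta)$.\\
$\TV$, $\Hel$ & Total variation and squared Hellinger distance (Lemma~\ref{lem:tv}).\\
\bottomrule
\end{tabular}
\caption{Symbols used in the proofs.}\label{tab:notation}
\end{table}

\section{Theoretical Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:round}}

\begin{proof}
We drop the index $t$. By \eqref{eq:plan}, along every trajectory whose actions have positive probability under $\pi_0$,
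\[
\eta\sum_{h=1}^H\log\frac{\pi^1_h(a_h|s_h)}{\pi_{0,h}(a_h|s_h)}
=\sum_{h=1}^H\big(\hat Q_h(s_h,a_h)-\hat V_h(s_h)\big)
=\hat u(\tau)-\hat V_1(x)-M(\tau).
\]
If $K(\pi,\pi_0)<\infty$, the left side has mean $\eta K(\pi,\pi_0)-\eta K(\pi,\pi^1)$ under $\E_\pi$. Therefore
\[
J(\pi)+\eta K(\pi,\pi^1)=\E_\pi[u^*-\hat u+M]+\E_{x\sim d_0}[\hat V_1(x)].
\]
Subtract this identity at $\pi=\pi^1$ from the identity at $\pi=\pi^*$. Since $(\pi^*,u^*,\PP^*)$ is feasible in the maximization of $G$, we obtain, with $g:=\tilde u-\hat u$,
\begin{equation}\label{eq:opt}
\begin{aligned}
J(\pi^*)-J(\pi^1)+\eta K(\pi^*,\pi^1)&=G(\pi^*,u^*,\PP^*)-\E_{\pi^1}[M]\\
&\le\E_{\pi^2,\tilde\PP}[g+M]-\E_{\pi^1,\tilde\PP}[g]-\E_{\pi^1}[M].
\end{aligned}
\end{equation}

Both averages in \eqref{eq:plan} preserve the range $[0,B]$, so all $\hat Q_h$ and $\hat V_h$ take values in it, and $|g|+|M|\le BH$. Under $\hat\PP$, the $h$-th summand of $M$ has conditional mean zero given $(s_h,a_h)$, so $\E_{\pi,\hat\PP}[M]=0$ for every $\pi$. Changing measure (Lemma~\ref{lem:tv}(a)) thus gives
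\begin{align*}
\E_{\pi^2,\tilde\PP}[g+M]&\le\E_{\pi^2}[g]+\E_{\pi^2}[M]+2BH\,\varepsilon(\tilde\PP,\pi^2),\\
-\E_{\pi^1,\tilde\PP}[g]&\le-\E_{\pi^1}[g]+2BH\,\varepsilon(\tilde\PP,\pi^1),\\
\big|\E_{\pi^j}[M]\big|&\le2BH\,\varepsilon(\hat\PP,\pi^j)\qquad(j=1,2).
\end{align*}
Insert these bounds into \eqref{eq:opt} and note that $\E_{\pi^2}[g]-\E_{\pi^1}[g]=\E_\mu[\Delta_{\tilde u}-\Delta_{\hat u}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

One inequality shows both that the confidence sets contain the truth and that their members are accurate under the past policies.

\begin{lemma}\label{lem:mle}
Under the assumptions of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta$. For every $t\in[T]$ we have $u^*\in\tilde\cU_t$ and $\PP^*\in\tilde\cP_t$, and all $u\in\tilde\cU_t$, $\PP\in\tilde\cP_t$ and $j\in\{1,2\}$ satisfy
\begin{equation}\label{eq:insample}
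\sum_{i<t}\E_{\mu_i}[\Delta_u^2]\le c_2\kappa^{-2}\ell_\cU,\qquad
\sum_{i<t}\varepsilon(\PP,\pi^j_i)^2\le c_2\ell_\cP.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta$ be $\cU$ or $\cP$, with true element $\theta^*$. For $\theta\in\Theta$, let $p_i^\theta$ be the law of $(\tau^1,\tau^2,z)$ when $\pi^1_i,\pi^2_i$ are run in the environment with $\theta^*$ replaced by $\theta$. Put $D_i(\theta):=\Hel(p_i^\theta,p_i^{\theta^*})$, which is determined by the rounds before $i$, and let $R_i$ be the ratio $p_i^\theta/p_i^{\theta^*}$ at the data of round $i$. Factors that do not involve $\theta$ cancel, so $\sum_{i<t}\log R_i=L_t(\theta)-L_t(\theta^*)$. Given the past, $\sqrt{R_i}$ has mean $1-D_i(\theta)\le e^{-D_i(\theta)}$. Hence
\[
Z_t:=\prod_{i<t}\sqrt{R_i}\,e^{D_i(\theta)}
\]
is a nonnegative supermartingale with $Z_1=1$. By Lemma~\ref{lem:ville}, it reaches $e^{\ell_\Theta}$ with probability at most $\delta/(|\Theta|T)$. A union bound over both classes shows that, with probability at least $1-2\delta/T\ge1-\delta$,
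\begin{equation}\label{eq:hel}
0\le2\sum_{i<t}D_i(\theta)\le L_t(\theta^*)-L_t(\theta)+2\ell_\Theta
\qquad\text{for all }\Theta,\ \theta\in\Theta,\ t\in[T].
\end{equation}
Taking $\theta$ to be the maximum likelihood estimate shows that $\theta^*$ is in the confidence set, because $c_1\ge2$. If $\theta$ is any member of that set, then $L_t(\theta^*)-L_t(\theta)\le c_1\ell_\Theta$, and \eqref{eq:hel} gives $2\sum_{i<t}D_i(\theta)\le c_2\ell_\Theta$.

It remains to bound $2D_i$ from below by Lemma~\ref{lem:tv}(b,c). For a kernel $\PP$, passing to the marginal of $\tau^j$ gives $2D_i(\PP)\ge\varepsilon(\PP,\pi^j_i)^2$. For a utility $u$, the pair $(\tau^1,\tau^2)$ has law $\mu_i$ in both environments, so $D_i(u)$ is the $\mu_i$-average of the squared Hellinger distance between two Bernoulli laws. Since $\sigma'\ge\kappa$ on $[-B,B]$,
\[
2D_i(u)\ge\E_{\mu_i}\Big[\big(\sigma(u(\tau^1)-u(\tau^2))-\sigma(u^*(\tau^1)-u^*(\tau^2))\big)^2\Big]
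\ge\kappa^2\,\E_{\mu_i}[\Delta_u^2].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run of the algorithm on which the conclusion of Lemma~\ref{lem:mle} holds. All estimates, policies and laws $\mu_t$ are now fixed, and Proposition~\ref{prop:round} applies in every round. We sum its right side over $t$.

\emph{Transition terms.} Let $(\PP_t)$ be either $(\hat\PP_t)$ or $(\tilde\PP_t)$, and let $j\in\{1,2\}$. Since $\PP_t\in\tilde\cP_t$, \eqref{eq:insample} gives the premise of Definition~\ref{def:gec} with $\beta=c_2\log(|\cP|HT/\delta)\ge c_2\ell_\cP$. Hence
\[
\sum_{t=1}^T\varepsilon(\PP_t,\pi^j_t)\le\xi(d_\cP,T,\beta).
\]
The four sums of this kind contribute at most $8BH\,\xi(d_\cP,T,\beta)$.

\emph{Utility terms.} Let $(u_t)$ be either $(\hat u_t)$ or $(\tilde u_t)$, so that $u_t\in\tilde\cU_t$, and put $y:=c_2\kappa^{-2}\ell_\cU$. Draw fresh independent pairs $w_t\sim\mu_t$ and take expectations in \eqref{eq:ec}. The functions $u_t$ do not depend on these draws, so Jensen's inequality and \eqref{eq:insample} give
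\[
\sum_{t=2}^T\E_{\mu_t}|\Delta_{u_t}|
\le\sqrt{d_\cU\sum_{t=2}^T\Big(1+\sum_{i<t}\E_{\mu_i}[\Delta_{u_t}^2]\Big)}
\le\sqrt{d_\cU T(1+y)}.
\]
For the term $t=1$, apply \eqref{eq:ec} with an arbitrary $w_T=w$ and with $w_1,\dots,w_{T-1}$ of the form $(\tau,\tau)$, where every $\Delta_u$ vanishes. This gives $|\Delta_u(w)|\le\sqrt{d_\cU T}$ for all $u$ and $w$. Finally $y\ge64\log2$, so $1+\sqrt{1+y}\le2\sqrt y$, and
\[
\sum_{t=1}^T\E_{\mu_t}|\Delta_{u_t}|\le2\kappa^{-1}\sqrt{c_2\,d_\cU T\ell_\cU}.
\]
The two sums of this kind give the first term of \eqref{eq:main}, which completes the proof.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
If $(Z_t)_{t\ge1}$ is a nonnegative supermartingale with $Z_1=1$ and $a>0$, then the probability that $Z_t\ge a$ for some $t$ is at most $1/a$.
\end{lemma}

\begin{lemma}\label{lem:tv}
For distributions $p,q$, let $\TV(p,q):=\frac12\sum|p-q|$ and $\Hel(p,q):=1-\sum\sqrt{pq}$. Then \textup{(a)} $|\E_pf-\E_qf|\le2\sup|f|\cdot\TV(p,q)$; \textup{(b)} passing to marginals does not increase $\TV$; and \textup{(c)} $\TV(p,q)^2\le2\Hel(p,q)$.
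\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the triangle inequality. For (c), Cauchy--Schwarz gives
$4\TV(p,q)^2\le\sum(\sqrt p-\sqrt q)^2\cdot\sum(\sqrt p+\sqrt q)^2\le2\Hel(p,q)\cdot4$.
\end{proof}

\begin{definition}[Eluder coefficient; Definition~17.17 of \citealp{zhang2023mathematical}]\label{def:ec}
The number $d_\cU$ is the smallest one such that, for all $u_1,\dots,u_T\in\cU$ and all $w_1,\dots,w_T$, each a pair of trajectories with a common prompt,
\begin{equation}\label{eq:ec}
\sum_{t=2}^T|\Delta_{u_t}(w_t)|\le\sqrt{d_\cU\sum_{t=2}^T\Big(1+\sum_{i<t}\Delta_{u_t}(w_i)^2\Big)}.
\end{equation}
\end{definition}

This is the coefficient $\mathtt{EC}(1,\cU-\cU,T)$ of the class of utility differences used by \citet{xiong2024building}.

\begin{definition}[Generalized Eluder-type condition; Condition~3.1 of \citealp{liu2023optimistic}]\label{def:gec}
The number $d_\cP$ and the function $\xi$ are such that, for all $\beta>0$, all kernels $\PP_1,\dots,\PP_T\in\cP$ and all policies $\pi_1,\dots,\pi_T$,
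\[
\sum_{i<t}\varepsilon(\PP_t,\pi_i)^2\le\beta\ \text{ for all }t\in[T]
\qquad\Longrightarrow\qquad
\sum_{t=1}^T\varepsilon(\PP_t,\pi_t)\le\xi(d_\cP,T,\beta).
\]
\end{definition}

The restatement in \citet{xiong2024building} prints the index $i$ on the kernel in the premise. The index $t$ is the one in the cited condition, and the one for which their proof verifies the premise. Their proof applies the condition to spliced kernels, which need not belong to $\cP$. Ours needs it only for members of $\cP$.

\end{document}
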